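# The Order of Interaction Needed to Stabilize Exponential Families of Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exponential family distribution on graphs with $n$ nodes is stable in the sense of Schweinberger (2011) if its log probabilities range over an interval of length $O(n^2)$. Triangle and 2-star terms with fixed parameters violate stability, and the standard remedy counterbalances them by terms involving up to $n$ nodes. We determine how large the counterbalancing terms have to be. Let $H$ be a fixed connected graph with $v\ge3$ nodes and $m$ edges. Give the count of $H$ the parameter 1, and let all other parameters be arbitrary functions of $n$. If terms have at most $k$ nodes, where $v\le k\le\sqrt n$, the smallest possible range of the log probabilities is $n^v/k^{2v-1}$. If terms have at most $d$ edges, where $m\le d\le\sqrt n$, it is $n^v/d^{2v-2}$. Both statements hold up to factors depending only on $H$. In particular, stabilizing a triangle or 2-star term takes terms with $\Theta(n^{1/5})$ nodes, or $\Theta(n^{1/4})$ edges when size is measured in edges. Bounding the nearest neighbor log odds takes $\Theta(n^{1/2})$ nodes. These lower bounds do not assume label invariance, and explicit label-invariant statistics attain them.

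*Key words:* social networks, exponential families, instability, Markov's inequality, polynomial method.

## 1 Introduction

We study exponential family random graph models (ERGMs) of undirected graphs with $n$ nodes and $N=n(n-1)/2$ possible edges. These models express dependence through subgraph counts: 2-stars capture variation in degrees and triangles capture transitivity (Frank and Strauss 1986). Models with such terms are often near-degenerate (Strauss 1986, Handcock 2003, Chatterjee and Diaconis 2013; see Schweinberger et al. 2020 for a review).

Schweinberger (2011), adapting a notion of Ruelle (1969), linked this behavior to the range of the log probabilities. When the range grows faster than $N$, the model is called unstable. Its nearest neighbor log odds are then unbounded and its mass concentrates near its modes. He also examined whether one unstable term can be counterbalanced by others, and found a contrast. Opposing triangles by 2-stars fails in general (his Result 3). Yet the geometrically weighted statistics of Snijders et al. (2006) and Hunter and Handcock (2006), which are alternating sums of unstable counts, are stable for suitable decay parameters. The unsuccessful model uses subgraphs with 3 nodes and the successful ones use subgraphs with up to $n$ nodes. Two questions arise. First, where between 3 and $n$ does counterbalancing become possible? Second, do terms that are large enough to restore stability also suffice to bound the log odds?

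To our knowledge, later work answers neither question. Kaplan et al. (2020) extended the consequences of instability to general discrete models. Chatterjee and Diaconis (2013) analyzed fixed collections of counts whose parameters shrink with $n$. Fellows and Handcock (2017) added quadratic penalties, and Karwa et al. (2022) restricted the support. None of them bounds what arbitrary subgraph terms of growing size can achieve.

We answer both questions up to constant factors, for every fixed connected subgraph. For triangles, stability becomes possible when terms have about $n^{1/5}$ nodes, or about $n^{1/4}$ nodes if all terms must be connected. Bounded log odds become possible at about $n^{1/2}$ nodes. Thus the failure of counterbalancing extends from three-node terms to all terms with $o(n^{1/5})$ nodes, and no further.

The tools come from the polynomial method of query complexity. Its basic form (Nisan and Szegedy 1994) applies Markov's inequality to expectations under Bernoulli graphs, and gives only $n^{1/6}$ edges for triangles. To obtain the sharp exponents, we plant a blown-up copy of the subgraph on a small random set of nodes and bound its effect in two ways. One bound is the fractional block sensitivity argument of Anshu et al. (2021), which builds on Kulkarni and Tal (2016). The other is a relative of the element distinctness bound of Aaronson and Shi (2004). It uses interpolation at reciprocals of integers, as in Zhandry (2012) and Chen et al. (2024). The matching construction borrows the sample-then-search idea of Brassard et al. (1998). We prove all of these ingredients in the form needed here.

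Section 2 states the bounds and constructions. Sections 3 and 4 treat their implications for Markov chain Monte Carlo (MCMC) simulation and degeneracy, and Section 5 applies them to 2-stars and triangles. Proofs are in the appendix.

## 2 Counterbalancing, order, and instability

Let $\mathcal E$ be the set of the $N$ pairs of nodes, and identify a graph $y\in\{0,1\}^{\mathcal E}$ with its edge set. Every distribution with full support has the form $p(y)\propto\exp[q(y)]$, where $q$ has a unique expansion

$$
q(y)=\sum_{f\subseteq\mathcal E}\theta_f\,y_f,\qquad y_f=\prod_{e\in f}y_e. \tag{1}
$$

A *term* is a non-empty $f$ with $\theta_f\neq0$. We regard $f$ as a graph without isolated nodes, having $|f|$ edges, $v(f)$ nodes, and $\kappa(f)$ components. Let $t_F(y)$ be the number of copies of a graph $F$ in $y$, not necessarily induced. If $q$ is invariant to the labeling of the nodes, then $q=\sum_F\theta_F\,t_F$ up to a constant.

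Let $\nabla_e\,q(y)$ be the value of $q$ with $y_e$ set to 1 minus its value with $y_e$ set to 0. The range and the largest nearest neighbor log odds are

$$
S(q)=\max_y q(y)-\min_y q(y),\qquad \Lambda(q)=\max_{e,\,y}|\nabla_e\,q(y)|.
$$

As in Schweinberger (2011), a sequence of models indexed by $n$ is *stable* if $S(q)=O(N)$ and *unstable* if $S(q)/N\to\infty$.

**Definition: node order, edge order.** The node order of $q$ is the largest number of nodes of a term. The edge order of $q$ is the largest number of edges of a term. □

Throughout, $H$ is a fixed connected graph with $v\ge3$ nodes and $m$ edges, $n\ge v$, and $\mathcal H$ is the set of copies of $H$ in the complete graph. The letters $c$ and $C$ denote positive constants that depend only on $H$ and may change from line to line.

**Definition: effect, parameter of a subgraph.** With $\nabla_h=\prod_{e\in h}\nabla_e$, the effect of $H$ at a graph $y$ is

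$$
\tau_H(q;y)=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\nabla_h\,q(y).
$$

The largest effect is $\tau_H(q)=\max_y|\tau_H(q;y)|$. The parameter $\theta_H(q)$ is the effect at the empty graph, which is the average of $\theta_h$ over $h\in\mathcal H$. □

In a label-invariant model, $\theta_H(q)$ is the usual parameter of the count $t_H$. If $h$ is a triangle, $\nabla_h\,q(y)$ is the change in the conditional log odds ratio of two of its edges when the third is added.

### 2.1 Examples

The edge–triangle model with fixed triangle parameter $\theta_2\ne0$ has node order 3 and triangle effect $\theta_2$ at every graph. It has $S(q)=\Theta(n^3)$ and $\Lambda(q)=\Theta(n)$.

The geometrically weighted edgewise shared partner (GWESP) statistic with decay parameter $\theta_3>0$ is

$$
\sum_{j=1}^{n-2}(-\exp[-\theta_3])^{j-1}\sum_{e\in y}\binom{\mathrm{sp}_e(y)}{j},
$$

where $\mathrm{sp}_e(y)$ counts the shared partners of the endpoints of $e$. It has triangle parameter 3 and takes values in $[0,\exp(\theta_3)N]$, so it is stable. Its node order is $n$. Its log odds remain unbounded: joining the two hubs of $K_{2,n-2}$ increases it by at least $2(n-2)$.

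### 2.2 Limits of counterbalancing

The first theorem limits the cancellation that terms of a given order can produce. It places no restriction on the number, signs, or magnitudes of the parameters.

**Theorem 1.** Every non-constant $q$ with node order $k$ and edge order $d$ satisfies

$$
S(q)\ge c\,\tau_H(q)\,\frac{n^v}{k^{2v-1}}, \tag{2}
$$

$$
S(q)\ge c\,\tau_H(q)\,\frac{n^v}{d^{2v-2}}, \tag{3}
$$

$$
\Lambda(q)\ge c\,\tau_H(q)\,\frac{n^{v-2}}{k^{2v-4}}. \tag{4}
$$

If all terms of $q$ are connected, then in addition

$$
S(q)\ge c\,|\theta_H(q)|\,\frac{n^v}{k^{2v-2}}.\ \square \tag{5}
$$

Label invariance is not assumed, so models with covariates or node-specific parameters are covered. Bounds (2)–(4) apply as soon as $H$ has an effect at a single graph, such as the observed one.

### 2.3 Optimal counterbalancing

To attain these bounds, we count copies of $H$ with weights that decay polynomially. Let $\psi_\ell$ be the polynomial of degree $\ell$ determined by $\psi_\ell(\sin^2u)=\sin^2(\ell u)$. Then $\phi_\ell(x)=\psi_\ell(x)/(\ell^2x)$, a form of the Fejér kernel, is a polynomial of degree $\ell-1$ with

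$$
\phi_\ell(0)=1,\qquad 0\le\phi_\ell(x)\le\min\{1,\,1/(\ell^2x)\}\quad(0<x\le1). \tag{6}
$$

Let $B_h$ be the node set of $h\in\mathcal H$. For a set $A$ of nodes, let $X_{h,A}(y)$ be the number of nodes outside $B_h$ with a neighbor in $B_h\cup A$. Define

$$
g_{\ell,s}(y)=\sum_{h\in\mathcal H}y_h\;E_A\left[\phi_\ell\big(X_{h,A}(y)/n\big)^{2v-1}\right], \tag{7}
$$

where $A=\{A_1,\dots,A_s\}$ consists of $s$ independent uniform draws from the nodes. If $s=0$, then $A$ is empty. The statistic $g_{\ell,s}$ is non-random and label-invariant.

**Theorem 2.** Let $1\le\ell\le\sqrt n$ be an integer and $s\in\{0,\ell\}$.

(a) The statistic $g_{\ell,s}$ equals $t_H$ plus a linear combination of counts of graphs that contain $H$ and have more than $v$ nodes. Its node order is at most $2v\ell$. The statistic $g_{\ell,0}$ has connected terms and edge order at most $2v^2\ell$.

(b) The statistics satisfy

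$$
S(g_{\ell,\ell})\le C\frac{n^v}{\ell^{2v-1}},\qquad
S(g_{\ell,0})\le C\frac{n^v}{\ell^{2v-2}},\qquad
\Lambda(g_{\ell,0})\le C\frac{n^{v-2}}{\ell^{2v-4}}.
$$

(c) For every graph $y$ with maximum degree $\Delta$,

$$
\big[1-C(s+1)\ell^2\Delta/n\big]\,t_H(y)\le g_{\ell,s}(y)\le t_H(y).\ \square
$$

Since $g_{1,s}=t_H$, Theorem 2 shows that all four bounds of Theorem 1 are sharp up to constants for $v\le k\le\sqrt n$ and $m\le d\le\sqrt n$. Comparing (2) with (5), disconnected terms reduce the smallest attainable range by a factor of order $k$.

### 2.4 Number of terms

One might try to evade Theorem 1 by using a few very large subgraphs. The following theorem shows that the number of counts must also grow polynomially.

**Theorem 3.** (a) If $q$ is a linear combination of $K$ subgraph counts of arbitrary sizes, then

$$
S(q)\ge c\,|\theta_H(q)|\,\frac{n^v}{K^{2\min\{v,\,m\}}}.
$$

(b) Suppose that a node $u$ of $H$ is adjacent to all other nodes. Let $H_j$ be $H$ with $j$ pendant edges attached at $u$. For every integer $1\le\ell\le\sqrt n$, there is a statistic $q=t_H+\sum_{1\le j<v\ell}b_j\,t_{H_j}$ with $S(q)\le Cn^v/\ell^{2v-2}$. □

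The two parts match when $H$ is a star. For triangles they leave a gap (see Result 3).

## 3 Impact of order on MCMC simulation

A Gibbs sampler sets $y_e=1$ with log odds $\nabla_e\,q(y)$. Its update probabilities therefore stay bounded away from 0 and 1 exactly when $\Lambda(q)=O(1)$. The order required for this property does not depend on $H$, apart from constants.

**Corollary 1.** If $\tau_H(q)$ is bounded away from 0 and the node order is $o(\sqrt n)$, then $\Lambda(q)\to\infty$. Conversely, $g_{\ell,0}$ with $\ell=\lfloor\sqrt n\rfloor$ has $\theta_H=1$, node and edge order $O(\sqrt n)$, and $\Lambda(g_{\ell,0})\le C$. □

Theorem 1 of Schweinberger (2011) derives unbounded log odds from instability. Corollary 1 shows that they persist over a polynomial range of orders in which stability is already attainable. The corollary concerns single updates and makes no claim about mixing times.

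## 4 Impact of order on degeneracy

Let $\mathcal M_\epsilon=\{y:q(y)>\max q-\epsilon S(q)\}$ be the set of $\epsilon$-modes. Call a sequence of models *degenerate* if $P(Y\in\mathcal M_\epsilon)\to1$ for every $0<\epsilon<1$. Theorem 2 of Schweinberger (2011) states that unstable sequences are degenerate in this sense. Set

$$
k_n=n^{(v-2)/(2v-1)},\qquad d_n=n^{(v-2)/(2v-2)}.
$$

These are the thresholds for avoiding both instability and degeneracy.

**Corollary 2.** (a) If $\tau_H(q)$ is bounded away from 0, and the node order is $o(k_n)$ or the edge order is $o(d_n)$, then the sequence is unstable and degenerate.

(b) Fix $\theta_1\ne0$ and $\theta_2\in\mathbb R$. For a sufficiently large constant $L$, the model

$$
q(y)=\theta_1|y|+\theta_2\,g_{\ell,\ell}(y),\qquad\ell=\lceil Lk_n\rceil,
$$

is stable, and $P(Y\in\mathcal M_\epsilon)\to0$ for some $\epsilon>0$. The same holds with $g_{\ell,0}$ and $\ell=\lceil Ld_n\rceil$. □

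## 5 Applications to relational data

In this section, $H$ is the 2-star or the triangle.

**Result 1.** Among ERGMs with a fixed non-zero parameter $\theta_H$, the smallest orders compatible with each requirement are as follows.

| Requirement | Node order | Node order, connected terms | Edge order |
|---|---|---|---|
| Stability | $\Theta(n^{1/5})$ | $\Theta(n^{1/4})$ | $\Theta(n^{1/4})$ |
| Bounded log odds | $\Theta(n^{1/2})$ | $\Theta(n^{1/2})$ | $\Theta(n^{1/2})$ |

The stable statistic $g_{\ell,\ell}$ with $\ell=\lfloor n^{1/5}\rfloor$ equals $(1-o(1))\,t_H$ on graphs with maximum degree $o(n^{2/5})$. The stable statistic $g_{\ell,0}$ with $\ell=\lfloor n^{1/4}\rfloor$ does so on graphs with maximum degree $o(n^{1/2})$. □

Thus the node order $n$ of GWESP is much larger than stability requires. Below the threshold, stability can be obtained only by letting the effect vanish.

**Result 2.** In a stable sequence of ERGMs with node order $k$, the 2-star and triangle effects are $O(k^5/n)$, uniformly over all graphs. □

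For bounded $k$, the factor $1/n$ used by Chatterjee and Diaconis (2013) is therefore forced, whatever other terms are present. In particular, the edge, 2-star, and triangle model with fixed parameters is unstable whenever $(\theta_2,\theta_3)\ne(0,0)$. This includes the line $\theta_2=-\theta_3/3$ excluded in Result 3 of Schweinberger (2011), as a balanced complete bipartite graph also shows directly.

**Result 3.** Let $K$ be the smallest number of subgraph counts in a stable ERGM with fixed $\theta_H\neq0$. For the 2-star, $K=\Theta(n^{1/4})$, and star counts suffice. For the triangle, $K=\Omega(n^{1/6})$ and $K=O(n^{1/4})$. □

## 6 Discussion

We have determined, up to constants, the order of interaction at which a connected subgraph term can be counterbalanced to stability, and the larger order at which its log odds can be bounded. Both grow polynomially with the number of nodes.

Two limitations concern interpretation. Degeneracy is meant in the sense of Section 4, and the set of $\epsilon$-modes can be large, so a degenerate model need not be useless. Conversely, stability does not imply good fit. The statistics (7) track $t_H$ on graphs with small degrees and discount it heavily on dense graphs, and we make no claim about their performance in estimation.

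We have not determined the exponent for the number of counts needed to stabilize a triangle term. Result 3 places it between $1/6$ and $1/4$.

## A Appendix: proofs

Write $\|P\|$ for the maximum of $|P|$ on $[0,1]$ and $[x^j]P$ for the coefficient of $x^j$. We use two classical facts about real polynomials of degree at most $k$ (Borwein and Erdélyi 1995, Chapter 5).

- *Markov's inequality:* $\|P'\|\le2k^2\|P\|$. By iteration, $|[x^j]P|\le(2k^2)^j\|P\|$.
- *Extrapolation:* if $|P|\le1$ on an interval, then $|P|\le6^k$ on the concentric interval of three times the length.

We extend $q$ to $[0,1]^{\mathcal E}$ by (1). Values of the extension are averages of values of $q$, and its partial derivatives are averages of values of $\nabla_e\,q$.

The first lemma is a real-valued form of the bound of Anshu et al. (2021), and its proof follows their idea.

**Lemma 1.** Let $q$ have edge order at most $d$, with $q(0)=0$ and $|q|\le1$. If a random graph $Y$ satisfies $P(Y_e=1)\le\rho$ for all $e$, where $\rho>0$, then $|E\,q(Y)|\le\pi^2d^2\rho$.

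*Proof.* By the law of large numbers, there are graphs $y^1,y^2,\dots$ such that $M^{-1}\sum_{j\le M}q(y^j)\to E\,q(Y)$ and $\sum_{j\le M}y^j_e\le2\rho M$ for all $e$ and all large $M$. For such $M$, put

$$
L=\big\lceil(\pi/2)\sqrt{2\rho M}\,\big\rceil,\qquad\sigma=\sin^2\frac{\pi}{2L}\le\frac1{2\rho M}.
$$

For $\xi\in\{0,1\}^M$, let $Q(\xi)=q(z)$, where $z_e=\psi_L(\sigma\sum_j\xi_jy^j_e)\in[0,1]$. Then $Q$ has degree at most $dL$ and $|Q|\le1$. Because $\psi_L(0)=0$ and $\psi_L(\sigma)=1$, it vanishes at 0 and equals $q(y^j)$ at the $j$-th unit vector.

Let the $\xi_j$ be independent Bernoulli($p$) variables. Then $E\,Q(\xi)$ is a polynomial in $p$ of degree at most $dL$, bounded by 1 on $[0,1]$, with derivative $\sum_jq(y^j)$ at 0. Markov's inequality gives $|\sum_jq(y^j)|\le2d^2L^2$. Divide by $M$ and let $M\to\infty$. □

Estimates of the next type are due to Zhandry (2012) and Chen et al. (2024).

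**Lemma 2.** There is an absolute constant $C_0\ge1$ with the following property. If $P$ has degree at most $k$, $P(0)=0$, and $|P(1/r)|\le1$ for all positive integers $r$, then $|[x^j]P|\le(C_0k^3/j^2)^j$ for all $j\ge1$.

*Proof.* Put $M=8k^3$. For $1\le i\le k$, put $r_i=\lceil M/i^2\rceil$ and $\epsilon_i=i^2k/M\le1/8$. For $l\le k$ with $l\ne i$, we have $M|i^{-2}-l^{-2}|\ge M/(i^2l)\ge1/\epsilon_i$. Hence

$$
|r_i-r_l|\ge(1-\epsilon_i)M|i^{-2}-l^{-2}|,\qquad r_i\le(1+\epsilon_i)M/i^2.
$$

Since $(1+\epsilon_i)/(1-\epsilon_i)\le\exp(3\epsilon_i)$,

$$
\prod_{l\ne i}\frac{r_i}{|r_i-r_l|}
\le\exp(3k\epsilon_i)\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}
=\exp\Big(\frac{3i^2}{8k}\Big)\frac{2\,(k!)^2}{(k-i)!\,(k+i)!}\le2.
$$

The last step uses $(k!)^2/[(k-i)!(k+i)!]=\prod_{u=1}^i[1-i/(k+u)]\le\exp[-i^2/(2k)]$.

Lagrange interpolation of $P(x)/x$ gives

$$
P(x)=\sum_{i=1}^kP(1/r_i)\,r_ix\prod_{l\ne i}\frac{1-r_lx}{1-r_l/r_i}.
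$$

We have $r_l\le2M/l^2$ and $\sum_ir_i\le4M$. The product formula for $\sinh$ reads $\prod_{l\ge1}(1+z/l^2)=\sum_{u\ge0}(\pi^2z)^u/(2u+1)!$. Therefore

$$
|[x^j]P|\le8M\,\frac{(2\pi^2M)^{j-1}}{(2j-1)!}.
$$

The claim follows from $(2j-1)!\ge2^{-j}(2j/\mathrm e)^{2j}$. □

**Planted graphs.** Take the nodes of $H$ to be $1,\dots,v$, and let $J$ be a spanning subgraph of $H$. Let $r\ge1$ be an integer and $0<a\le1/r$. Independently give each of the $n$ nodes at most one label $(b,i)\in\{1,\dots,r\}\times\{1,\dots,v\}$, each label having probability $a/v$. Join nodes with labels $(b,i)$ and $(b',i')$ when $b=b'$ and $\{i,i'\}\in J$. Call the resulting graph $Y^J_{r,a}$.

A connected $f$ can be present only if all its nodes share the same $b$. The presence of different components of $f$ depends on disjoint sets of labels. Hence, if $q(0)=0$,

$$
G_J(r,a):=E\,q(Y^J_{r,a})=\sum_{f\ne\emptyset}\theta_f\,r^{\kappa(f)}(a/v)^{v(f)}\hom(f,J), \tag{8}
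$$

where $\hom(f,J)$ is the number of homomorphisms from $f$ to $J$.

**Lemma 3.** If $q$ has node order at most $k$, $q(0)=0$, and $|q|\le1$, then $|G_J(1,a)|\le Ck^3a^2$ for $0<a\le1$.

*Proof.* Group (8) by $j=v(f)-\kappa(f)$. Every component has at least two nodes, so $1\le\kappa(f)\le j\le k$. Therefore

$$
G_J(r,a)=\sum_{j=1}^ka^j\,U_j(ra),
$$

where $U_j$ is a polynomial of degree at most $j$ with $U_j(0)=0$.

Fix $z\in[1/2,1]$. The polynomial $x\mapsto\sum_jz^jU_j(z)\,x^j$ equals $G_J(r,z/r)$ at $x=1/r$, so Lemma 2 gives $|U_j(z)|\le(2C_0k^3/j^2)^j$. By extrapolation, $\|U_j\|\le(C_1k^3/j^2)^j$ with $C_1=12C_0$. Put $\lambda=k^3a$. Using Markov's inequality and $U_j(0)=0$ for the second bound, we obtain

$$
a^j\|U_j\|\le(C_1\lambda/j^2)^j,\qquad a^j|U_j(a)|\le2j^2a\,(C_1\lambda/j^2)^j. \tag{9}
$$

We must show that $|G_J(1,a)|\le C\lambda a$.

*Case 1: $\lambda\le1$.* Summing the second bound in (9) gives $|G_J(1,a)|\le2\lambda a\sum_{j\ge1}j^2(C_1/j^2)^j\le C\lambda a$.

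*Case 2: $\lambda>1$.* Let $L=\lceil\sqrt{2C_1\lambda}\,\rceil$, so that $L^2\le8C_1\lambda$. If $4L^2a>1$, then $|G_J(1,a)|\le1\le32C_1\lambda a$.

Otherwise, let $Q(z)=\sum_{j\le\min\{L,k\}}a^jU_j(z)$, which has degree at most $L$. For $j>L$ we have $(C_1\lambda/j^2)^j\le2^{-j}$. By (9), it follows that $|Q(ra)|\le2$ for all integers $0\le r\le1/a$. Every point of $[0,1]$ is within $a$ of this grid, so

$$
\|Q\|\le2+2L^2a\|Q\|\le2+\|Q\|/2.
$$

Thus $\|Q\|\le4$. Since $Q(0)=0$, Markov's inequality gives $|Q(a)|\le8L^2a$. By (9) again,

$$
|G_J(1,a)|\le8L^2a+2a\sum_{j>L}j^22^{-j}\le C\lambda a.\ \square
$$

**Proof of Theorem 1.** We first prove the bounds with $|\theta_H(q)|$ in place of $\tau_H(q)$, using $k$ and $d$ only as upper bounds on the orders. Subtract a constant so that $q(0)=0$, and hence $|q|\le S(q)$.

*Step 1: isolating $H$.* By (8) and inclusion–exclusion over the spanning subgraphs $J$ of $H$,

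$$
R(a):=\sum_J(-1)^{m-|J|}G_J(1,a)=\sum_f\theta_f\,(a/v)^{v(f)}\operatorname{sur}(f,H). \tag{10}
$$

Here $\operatorname{sur}(f,H)$ counts the homomorphisms from $f$ to $H$ whose image contains every edge of $H$. There are none if $v(f)<v$, and they are isomorphisms if $v(f)=v$. So $R$ has degree at most $k$, is divisible by $a^v$, and satisfies

$$
[a^v]R=v^{-v}\,n(n-1)\cdots(n-v+1)\,\theta_H(q). \tag{11}
$$

Suppose that $|G_J(1,a)|\le\beta a^i$ for all $J$ and $0<a\le1$, where $i\in\{1,2\}$. Then the polynomial $R(a)/a^i$ has norm at most $2^m\beta$. Markov's inequality and (11) give

$$
n^v|\theta_H(q)|\le Ck^{2(v-i)}\beta. \tag{12}
$$

*Step 2: bounding $G_J(1,a)$.* Each edge is present in $Y^J_{1,a}$ with probability at most $a^2$. We apply (12) four times.

- Lemma 3 permits $i=2$ and $\beta=Ck^3S(q)$, which gives (2).
- Lemma 1 permits $i=2$ and $\beta=\pi^2d^2S(q)$. The node order is at most $2d$, which gives (3).
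- The inequality $|q(y)|\le\Lambda(q)|y|$ permits $i=2$ and $\beta=N\Lambda(q)$, which gives (4).
- If all terms are connected, then $G_J(r,a)=r\,G_J(1,a)$ by (8). Taking $r=\lfloor1/a\rfloor\ge1/(2a)$ permits $i=1$ and $\beta=2S(q)$, which gives (5).

*Step 3: arbitrary graphs.* Fix $y$. For real $\gamma$, define $q_\gamma(x)=q(z)$, where $z_e=x_e$ if $y_e=0$ and $z_e=1-\gamma x_e$ if $y_e=1$. For $\gamma\in[0,1]$, the two orders, the range, and the largest log odds of $q_\gamma$ do not exceed those of $q$.

The coefficient of $x_h$ in $q_\gamma$ is $(-\gamma)^{|h\cap y|}\nabla_h\,q(y)$. Thus $\theta_H(q_\gamma)$ is a polynomial in $\gamma$ of degree at most $m$, and its value at $\gamma=-1$ is $\tau_H(q;y)$. By extrapolation,

$$
|\tau_H(q;y)|\le6^m\max_{0\le\gamma\le1}|\theta_H(q_\gamma)|.
$$

Applying Steps 1 and 2 to $q_\gamma$ proves (2)–(4). □

**Proof of Theorem 2.** Write $\phi=\phi_\ell$ and $D=n/\ell^2\ge1$. By Markov's inequality, $\|\phi'\|\le2\ell^2$.

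*Part (a).* We have

$$
X_{h,A}=\sum_{j\notin B_h}\Big[1-\prod_{i\in(B_h\cup A)\setminus\{j\}}(1-y_{ij})\Big].
$$

Each monomial of $X_{h,A}$ is a star with center outside $B_h$ and leaves in $B_h\cup A$. Since $\phi(0)=1$, the product $y_h\,\phi(X_{h,A}/n)^{2v-1}$ equals $y_h$ plus multiples of monomials, each of which is a union of $h$ with between 1 and $(2v-1)(\ell-1)$ such stars. These unions have more than $v$ nodes and at most $v+s+(2v-1)(\ell-1)\le2v\ell$ nodes. If $s=0$, they are connected and have at most $m+v(2v-1)(\ell-1)\le2v^2\ell$ edges. Label invariance groups the monomials into subgraph counts.

*Part (b).* By (6), for $0\le X\le n$ and $0\le z\le X+v$,

$$
\phi(X/n)\le\frac{2D}{D+X}\le2(v+1)\frac{D}{D+z}. \tag{13}
$$

For a non-empty graph $y$ with degrees $\deg_i$, define

$$
w_i=\frac{D}{D+\deg_i},\qquad\omega_{ij}=y_{ij}w_iw_j,\qquad\omega_i=\sum_j\omega_{ij},\qquad W=\sum_i\omega_i,
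$$

with $\omega_{ii}=0$. Then $\omega_i\le w_i\deg_i\le D$ and $0<W\le nD$.

For $i\in B_h$, we have $\deg_i\le X_{h,A}+v-1$, so (13) gives $\phi(X_{h,A}/n)\le Cw_i$. Consequently, for any $T\subseteq h$,

$$
y_h\,\phi(X_{h,A}/n)^{2|T|}\le C\prod_{\{i,j\}\in T}\omega_{ij}. \tag{14}
$$

Consider the sum, over all embeddings of a fixed tree with $v$ nodes, of the product of the weights $\omega_{ij}$ along its edges. Removing leaves one at a time and using $\omega_i\le D$ bounds this sum by

1. $WD^{v-2}$ in general;
2. $D^{v-1}$ if the image of one node is fixed;
3. $D^{v-2}$ if the images of both ends of one edge are fixed and the weight of that edge is omitted.

*Range of $g_{\ell,0}$.* Apply (14) to the images of a spanning tree of $H$. Bound 1 gives $0\le g_{\ell,0}(y)\le CWD^{v-2}\le CnD^{v-1}=Cn^v/\ell^{2v-2}$.

*Range of $g_{\ell,\ell}$.* Put

$$
Z=\sum_{j=1}^n\Big[1-\prod_{l=1}^{\ell}(1-\omega_{A_lj})\Big],\qquad\mu=\frac{\ell W}{n}.
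$$

Each summand lies in $[0,1]$ and vanishes unless $j$ has a neighbor in $A$. Hence $Z\le X_{h,A}+v$ for every $h$. Apply (14) to $2v-2$ of the factors $\phi$ in (7), and apply (13) with $z=Z$ to the remaining factor. This gives

$$
g_{\ell,\ell}(y)\le CWD^{v-2}\,E\Big[\frac{D}{D+Z}\Big].
$$

Since $\ell\omega_j/n\le1$, we have $EZ=\sum_j[1-(1-\omega_j/n)^\ell]\ge\mu/2$. Let $Z_l$ be $Z$ computed without the draw $A_l$. Then $0\le Z-Z_l\le\omega_{A_l}\le D$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) yields

$$
\operatorname{Var}Z\le\sum_{l=1}^\ell E(Z-Z_l)^2\le\ell D\,E\,\omega_{A_1}=D\mu.
$$

By Chebyshev's inequality, $P(Z\le\mu/4)\le16D/\mu$, so $E[D/(D+Z)]\le20D/\mu$. Therefore

$$
0\le g_{\ell,\ell}(y)\le C\,\frac{WD^{v-1}}{\mu}=C\,\frac{n^v}{\ell^{2v-1}}.
$$

*Log odds of $g_{\ell,0}$.* Let $y^+$ be $y^-$ with one edge $e$ added, and compute the weights in $y^+$. The values $X^\pm=X_{h,\emptyset}(y^\pm)$ differ by at most 1. So $\deg_i\le X^\pm+v$ for $i\in B_h$, and (14) holds for $y^+_h$ with either value of $X$. There are three kinds of copies $h$.

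- If neither end of $e$ lies in $B_h$, the contribution of $h$ to (7) does not change.
- If both ends lie in $B_h$, then $X^+=X^-$, and the contribution changes only if $e\in h$. Choose a spanning tree through $e$ and apply (14) to its other edges. By bound 3, the total change is at most $CD^{v-2}$.
- If exactly one end lies in $B_h$, then $y^+_h=y^-_h$. The weight of $h$ changes by at most $(2v-1)(2/D)\max_\pm\phi(X^\pm/n)^{2v-2}$. By (14) and bound 2, the total change is at most $CD^{-1}D^{v-1}$.

Thus $\Lambda(g_{\ell,0})\le CD^{v-2}=Cn^{v-2}/\ell^{2v-4}$.

*Part (c).* Use $X_{h,A}\le(v+s)\Delta$ and $1\ge\phi(x)^{2v-1}\ge1-2(2v-1)\ell^2x$. □

The last lemma follows from the comparison principle for Descartes systems (Smith 1978). We give a direct proof with an integral operator of the kind used by von Golitschek (1983).

**Lemma 4.** If a polynomial $P$ has at most $K$ non-zero coefficients, then $|[x^j]P|\le(2(j+K)^2)^j\|P\|$ for all $j\ge1$.

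*Proof.* If $P$ has degree $\alpha>j+K$, then some exponent $\beta\in\{j+1,\dots,j+K\}$ is unused. Put $\gamma=(\beta-j)/(\alpha-j)\in(0,1)$ and

$$
\tilde P(x)=\gamma P(x)+(1-\gamma)(\beta-j)\,x^\beta\int_x^1P(z)\,z^{-\beta-1}\,dz.
$$

Since $x^\beta\int_x^1z^{-\beta-1}dz\le1/\beta$, we have $\|\tilde P\|\le\|P\|$. For $i\neq\beta$, the operator maps $x^i$ to

$$
\Big[\gamma+(1-\gamma)\frac{\beta-j}{\beta-i}\Big]x^i
$$

plus a multiple of $x^\beta$. The bracket equals 1 at $i=j$ and 0 at $i=\alpha$. So $\tilde P$ has the same coefficient of $x^j$, at most $K$ non-zero coefficients, and smaller degree. Repeat until the degree is at most $j+K$, and apply Markov's inequality. □

**Proof of Theorem 3.** (a) Retain each edge of $Y^J_{1,a}$ independently with probability $p$. Then (10) becomes

$$
R(a,p)=\sum_f\theta_f\,(a/v)^{v(f)}\,p^{|f|}\operatorname{sur}(f,H).
$$

This polynomial is bounded by $2^mS(q)$ on $[0,1]^2$, and at most $K$ exponents of each variable occur in it.

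Lemma 4 applied to $R(a,1)$, together with (11), gives $n^v|\theta_H|\le CK^{2v}S(q)$. Lemma 4 applied in $p$ gives $|[p^m]R(a,p)|\le CK^{2m}S(q)$ for all $a\in[0,1]$. As a polynomial in $a$, the coefficient $[p^m]R(a,p)$ has degree at most $2m$, and its coefficient of $a^v$ is (11). Markov's inequality therefore gives $n^v|\theta_H|\le CK^{2m}S(q)$.

(b) Let $\iota$ range over the injections of the nodes of $H$ into the $n$ nodes. Let $X_\iota$ be the number of neighbors of $\iota(u)$ outside the image of $\iota$. Put

$$
q(y)=\frac1{|\mathrm{Aut}(H)|}\sum_\iota y_{\iota(H)}\,\phi_\ell(X_\iota/n)^{v-1}.
$$

Expand $\phi_\ell(X/n)^{v-1}$ in the basis $\binom Xj$, $0\le j\le(v-1)(\ell-1)$. The constant coefficient is 1, and $\sum_\iota y_{\iota(H)}\binom{X_\iota}j$ is a multiple of $t_{H_j}(y)$. So $q$ has the stated form.

At most $\deg_i^{\,v-1}$ injections with $\iota(u)=i$ contribute to $q(y)$. By (13), each contributes at most $Cw_i^{v-1}$. Hence $0\le q(y)\le CnD^{v-1}$. □

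**Proof of Corollaries 1 and 2.** Corollary 1 follows from (4) and Theorem 2. Corollary 2(a) follows from (2), (3), and the theorem of Schweinberger (2011) quoted in Section 4.

For Corollary 2(b), fix $\delta>0$. For every fixed $L$, we have $\ell\le\sqrt n$ for large $n$. By Theorem 2, $L$ can be chosen so that the second summand of $q$ has range at most $\delta N$ for large $n$. Then $S(q)\le(|\theta_1|+\delta)N$, which proves stability.

The probability of each graph is at most $\exp(\delta N)$ times its probability under the Bernoulli model with edge probability $p_1=1/(1+\exp[-\theta_1])$. By Hoeffding's inequality,

$$
P\Big(\big||Y|/N-p_1\big|\ge\sqrt\delta\Big)\le2\exp(-\delta N).
$$

On the other hand, compare $y\in\mathcal M_\epsilon$ with the complete graph if $\theta_1>0$ and with the empty graph if $\theta_1<0$. This shows that $|y|/N$ is within $[\delta+\epsilon(|\theta_1|+\delta)]/|\theta_1|$ of 1 or 0, respectively. Since $0<p_1<1$, choosing $\delta$ and $\epsilon$ small gives $P(Y\in\mathcal M_\epsilon)\to0$. □

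**Proof of Results 1–3.** Set $v=3$. The lower bounds of Result 1 follow from (2)–(5) and $k\le2d$. Its other claims follow from Theorem 2 with $\ell=\lfloor n^{1/5}\rfloor$, $\lfloor n^{1/4}\rfloor$, and $\lfloor n^{1/2}\rfloor$. Result 2 follows from (2). Result 3 follows from Theorem 3 with $m=2$ or $m=3$ and $\ell=\lfloor n^{1/4}\rfloor$. □
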